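\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}

\title{An exponential bottleneck effect in quantized tracking control\\ under link-selective DoS attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately heterogeneous linear followers can track an exponentially unstable leader with bounded disturbances, when each agent broadcasts finitely many bits per step and acknowledgments are shared among the receivers of a broadcast. Let the level of Denial-of-Service (DoS) attacks lie $\eps$ below the resilience threshold. If all links are jammed together, the optimal worst-case error is at most polynomial in $1/\eps$. If links are jammed separately, each with the same budget and a burst allowance of at least four steps, the threshold is unchanged. We prove that the optimal error nevertheless becomes $2^{\Theta(1/\eps)}$ whenever the same minimum cut isolates two disjoint groups of followers. The lower bound holds for all deterministic causal controllers, even those that know the attack in advance. When no agent's rate is below the minimum cut value, or when the minimum cut is unique, this is the only obstruction: on every other digraph the error remains polynomial. For two followers, we also determine how the inter-follower rate enters the exponent.
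\end{abstract}

\section{Introduction}

Wireless agents usually communicate by broadcast, so that one quantized message serves several neighbors. A jammer, however, can disturb these neighbors at different times. This paper asks what such selectivity costs in tracking control.

For a single channel, the basic limits are well understood. An unstable linear process can be estimated when the data rate exceeds its entropy \cite{tm}. Under bounded disturbances, the error grows at least as the reciprocal of the rate margin \cite{nfze}. Denial-of-Service (DoS) attacks with constrained frequency and duration were introduced in \cite{dt}, and data rates that tolerate them were derived in \cite{rates}. Worst-case erasures without feedback are treated in \cite{sfn}, and \cite{zy} is a recent study of unknown disturbances. For networks, coding at the relays attains the minimum cut \cite{acly,km}, also when the links vary in time \cite{hkm}.

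Feng, Ran, Zhang, Xie and Xu \cite{source} asked whether leader-follower or inter-follower communication limits the resilience of quantized tracking. For their controller, they found a ceiling effect caused by the former and a bottleneck effect caused by the latter. Their attacker blocks all links simultaneously, so acknowledgments keep all decoders of a message identical, and they leave disturbances for future research. Link-by-link attacks have been considered for coordination in, e.g., \cite{std}. To our knowledge, their effect on the best accuracy attainable at finite data rates has not been determined.

We show that this effect can be exponential, although the resilience threshold does not reveal it. Let $\eps$ be the distance of the attack level from the threshold, and let $\kappa\ge4$ be the burst allowance on each link. Call a minimum cut a \emph{fork} if it is the entire set of outside in-neighbors of each of two disjoint groups of followers. For an exponentially unstable leader with bounded disturbances, the contributions are as follows.
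\begin{itemize}
\item[a)] We prove a lower bound on the error in terms of \emph{pairs} of follower groups. It holds on every digraph and for all deterministic causal controllers, including those that know the future of the attack.
\item[b)] With a fork, the optimal error is $2^{\Theta(\kappa/\eps)}$ as $\eps\to0$. Without a fork, it is polynomial in $1/\eps$, provided that no agent's rate is below the minimum cut value or that the minimum cut is unique. In particular, this classifies all digraphs when the followers' rates are at least the leader's. Under simultaneous attacks, the error is always polynomial.
\item[c)] For two followers with equal rates, we give explicit upper and lower exponents. The inter-follower rate does not change the threshold, but it enters both exponents in the same way.
\end{itemize}
The upper bounds assume that the receivers of a broadcast see each other's acknowledgments. The threshold itself is the one expected from the data-rate and network coding theorems; our subject is the accuracy below it.

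Several tools are borrowed. Hiding a message in the disturbance is due to \cite{sm}. Periodic erasure patterns and the combined use of two decoders appear in converses for streaming codes without feedback \cite{ms,bkm}. Those converses use the fact that the encoder cannot see the erasures, whereas here one fixed admissible attack defeats an encoder that sees all of them. Using feedback to make a packet informative to several receivers is standard in online network coding \cite{ssm,kdf}. Our fork-free scheme combines this idea with zigzag decoding \cite{gk} and the low-high orders of \cite{gt}.

Section 2 sets up the problem, and Section 3 constructs the controllers. Section 4 contains the main results. Section 5 gives examples, and Section 6 concludes.

\textbf{Notation.} Logarithms have base 2, $\|\cdot\|$ is the $\infty$-norm, and $\rho(S)$ is the spectral radius of $S$. Time intervals consist of integers. A \emph{parity} of a binary string is an $\mathbb F_2$-linear functional of it. The letter $c$ denotes positive constants whose values may change between occurrences.

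\section{Framework}

\textbf{Communication graph:} The leader $0$ and the followers $1,\dots,N$, $N\ge2$, form a digraph. No link enters the leader, and every follower is reachable from it. At each step, agent $j$ broadcasts one packet of $R_j\in\mathbb Z_{\ge1}$ bits, the same for all its out-neighbors.

A \emph{group} is a nonempty set $U$ of followers. Let $\partial U$ be the set of agents outside $U$ with a link into $U$, and write $R(X)=\sum_{j\in X}R_j$. Define
\begin{equation}\label{cuts}
\Gamma=\min_U R(\partial U),\qquad
\Gamma_2=\min_{U_1\cap U_2=\emptyset}\ \frac12\sum_{a=1}^2R\big(\partial(U_1\cup U_2)\cup\partial U_a\big),
\end{equation}
where the minima are over groups. A \emph{minimum cut} is a set $X=\partial U$ with $R(X)=\Gamma$. It is a \emph{fork} if $X=\partial U_1=\partial U_2$ for two disjoint groups. Always $\Gamma_2\ge\Gamma$, and a fork gives $\Gamma_2=\Gamma$.

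\textbf{System description:} The leader and the followers obey
\begin{equation}\label{system}
v(k+1)=Sv(k)+w(k),\qquad x_i(k+1)=A_ix_i(k)+B_iu_i(k),\quad y_i(k)=C_ix_i(k),
\end{equation}
where $v(k),y_i(k)\in\mathbb R^n$ and $\|v(0)\|,\|x_i(0)\|,\|w(k)\|\le1$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $S$, and set
\begin{equation}\label{levels}
h=\sum_{|\lambda_l|>1}\log|\lambda_l|,\qquad \beta_*=1-\frac h\Gamma,\qquad \beta_2=1-\frac h{\Gamma_2}.
\end{equation}

\begin{assumption}\label{a1}
One has $0<h<\Gamma$. For each $i$, there are $K_i,F_i,V_i$ with $\rho(A_i+B_iK_i)<1$, $F_iS=A_iF_i+B_iV_i$ and $C_iF_i=I$.
\end{assumption}

The conditions on the followers are those of \cite{source}. We fix arbitrary numbers $\lambda_\pm$ such that
\[
1<\lambda_-<\min\{|\lambda_l|:|\lambda_l|>1\},\qquad \lambda_+>\rho(S).
\]

\subsection{Link-selective DoS}

At each step, a link either delivers the packet or fails.

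\begin{assumption}\label{a2}
On each link, any $K$ consecutive steps contain at most $\beta K+\kappa$ failures. Here $0<\beta<\beta_*$, and $\kappa\ge4$ is an integer.
\end{assumption}

We write $\eps=\beta_*-\beta$. An attack is \emph{simultaneous} if all links fail at the same steps.

\begin{assumption}\label{a3}
After each step, agent $j$ and its out-neighbors learn which of these out-neighbors received the packet of $j$.
\end{assumption}

\begin{remark}
With sampling period $\Delta$, the frequency and duration conditions of \cite{dt,source} imply the inequality in Assumption \ref{a2} with $\beta=1/T+\Delta/\tau_D$ and a suitable $\kappa$; see \cite{rates}. Conversely, each pattern allowed by Assumption \ref{a2} is a train of zero-length DoS pulses with $\tau_D=\Delta/\beta$. For simultaneous attacks, Assumption \ref{a3} amounts to ordinary acknowledgments. For $\beta>\beta_*$, the attacker can keep the rate across a minimum cut below $h$, and bounded tracking is impossible by the usual volume argument \cite{tm,nfze}.
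\end{remark}

\textbf{Control objective:} Controllers are arbitrary deterministic causal maps, and may depend on all the problem data. The leader's packet at step $k$ is a function of $v(0),\dots,v(k)$ and past acknowledgments. A follower's packet is a function of its own states up to step $k$ and of earlier receptions and acknowledgments. Its input $u_i(k)$ may also use those of step $k$. We seek
\begin{equation}\label{objective}
\E=\inf_{\rm controllers}\ \sup\ \limsup_{k\to\infty}\ \max_i\|y_i(k)-v(k)\|,
\end{equation}
where the supremum is over initial states, disturbances and attacks. Let $\E_{\rm sim}$ be the same quantity for simultaneous attacks. Since $y_i(k+1)$ does not depend on $w(k)$, one has $\E\ge\E_{\rm sim}\ge1$.

Assumptions \ref{a1}--\ref{a3} are in force throughout. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on the agents, the graph and the rates, but not on $\beta$ or $\kappa$. The next assumption is used only where it is named.

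\begin{assumption}\label{a4}
Either (i) $R_j\ge\Gamma$ for all $j$, or (ii) there is only one minimum cut $X$.
\end{assumption}

Since $\Gamma\le R_0$, case (i) holds on every digraph if $R_0\le R_j$ for all $j$. Case (ii) holds on every digraph if distinct sets of agents have distinct total rates.

\section{Controller design}

The leader quantizes its state into a bit stream, which the network carries to all followers. The stream has \emph{delay} $D$ if, at the end of each step $k$, every follower knows all bits produced up to step $k-D$. The first lemma is a standard zooming construction.

\begin{lemma}\label{quant}
For each $r>h$, there is a quantizer that produces a fixed number $a(k)$ of bits up to step $k$, with $a(-1)=0$ and $|a(k+K)-a(k)-rK|\le n$, and with the following property. If its stream has delay $D$, then suitable inputs give
\[
\|y_i(k)-v(k)\|\le c\,\min\{1,r-h\}^{-n}\lambda_+^D\qquad\text{for all }i,k.
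\]
The constant $c$ depends only on \eqref{system} and $\lambda_+$.
\end{lemma}

\begin{proof}
A time-varying change of coordinates, bounded and with bounded inverse, makes $S$ real upper triangular with diagonal moduli $|\lambda_l|$; see \cite{tm} or \cite[Lemma 1]{source}. The quantizer maintains a box containing the transformed state. Put $r_l=\log\max\{1,|\lambda_l|\}+(r-h)/n$. At step $k$, it bisects side $l$ of the box $b_l(k)=\lfloor(k+1)r_l\rfloor-\lfloor kr_l\rfloor$ times and outputs the results. The half-widths can be propagated so that
\[
\sigma_l(k+1)\le|\lambda_l|2^{-b_l(k)}\sigma_l(k)+c\Big(1+\sum_{l'>l}\sigma_{l'}(k)\Big).
\]
A product of $K$ consecutive factors $|\lambda_l|2^{-b_l(k)}$ is at most $2^{1-K(r-h)/n}$. Summing geometric series for $l=n,\dots,1$ gives $\sigma_l(k)\le c\min\{1,r-h\}^{-n}$.

Let $\hat v(k)$ be the center of the box in the original coordinates. Set $z(k)=S^D\hat v(k-D)$ for $k\ge D$, and $z(k)=0$ otherwise. Then $z-v$ satisfies the stated bound. As in \cite{source}, apply
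\[
u_i(k)=K_ix_i(k)+(V_i-K_iF_i)z(k).
\]
The vector $\xi_i=x_i-F_iv$ obeys
\[
\xi_i(k+1)=(A_i+B_iK_i)\xi_i(k)+B_i(V_i-K_iF_i)(z(k)-v(k))-F_iw(k).
\]
This system is stable, and $y_i-v=C_i\xi_i$.
\end{proof}

\textbf{Broadcast with keys:} Suppose that a minimum cut wastes a fixed number of packets per block. Then blocks must have length of order $1/\eps$, and the bound of Lemma \ref{quant} is exponential. We therefore need a broadcast scheme with no waste. The next lemma provides one, on the condition that all receivers but one obtain a short part of each block elsewhere.

Put $b_*=2\kappa+N(2\kappa+N)$, and take an integer $b>b_*$. \emph{Slot} $t\ge0$ starts at step $\lceil tb/(1-\beta)\rceil$. At the start of each slot, agent $j$ has a string of $bR_j$ bits to send. One of its out-neighbors, $\pi(j)$, is \emph{preferred}. Every other out-neighbor is assigned a fixed set of at least $b_*R_j$ positions of the string. The bits in these positions are its \emph{key}.

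\begin{lemma}\label{keys}
Agent $j$ can transmit so that, by the start of slot $t+2$, its string of slot $t$ is known to $\pi(j)$, and every other out-neighbor can compute that string as soon as it knows its key.
\end{lemma}

\begin{proof}
Strings are served in order, and each packet consists of $R_j$ parities of the current string. For out-neighbor $i$, let $\V_i$ be the span of the parities it has received and, if $i\ne\pi(j)$, of its key positions.

A string is served in one bulk phase of size $b-N(2\kappa+N)$, followed by $N$ finishing phases of size $2\kappa+N$. All sizes exceed $2\kappa$, and they sum to $b$. A phase of size $s$ ends as soon as, within that phase, $\pi(j)$ has received $s$ packets and every other out-neighbor has received $s-2\kappa$. Each non-preferred out-neighbor is the sole target of one finishing phase.

\emph{Choice of parities.} The parities in a packet are chosen one at a time. Let $\V_i'$ be the span of $\V_i$ and the parities already placed in the packet. The next parity is chosen outside $\V_{\pi(j)}'$ whenever this is a proper subspace. In the bulk phase, it is also chosen outside every $\V_i'$ of codimension greater than $N$. This is possible because $1/2+N2^{-N-1}<1$. In a finishing phase, it is instead also chosen outside the target's $\V_i'$ if that is proper. This is possible because two proper subspaces never cover a vector space. Ties are broken lexicographically, so by Assumption \ref{a3} all receivers know which parities are sent.

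The preferred neighbor receives at least $b$ packets, and each parity enlarges $\V_{\pi(j)}$ until it is the whole space. Any other $\V_i$ starts with codimension at most $(b-b_*)R_j$. Agent $i$ receives at least $b-b_*$ packets in the bulk phase, after which the codimension is at most $N$. Its finishing phase delivers at least $N$ packets and reduces the codimension to zero.

\emph{Timing.} Call a phase \emph{exact} if $\pi(j)$ receives exactly $s$ packets in it. By Assumption \ref{a2}, consecutive exact phases with total size $s$ and total duration $K$ satisfy $(1-\beta)K\le s+\kappa$. In a phase that is not exact, some other neighbor receives exactly $s-2\kappa$ packets, so its duration satisfies $(1-\beta)K\le s-\kappa$. The number of maximal runs of exact phases exceeds the number of other phases by at most one. Hence any uninterrupted sequence of phases with total size $s$ lasts at most $(s+\kappa)/(1-\beta)$ steps.

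Apply this bound from the last string $t_0\le t$ whose service began at the start of its own slot. String $t$ is finished by time
\[
\frac{t_0b}{1-\beta}+1+\frac{(t-t_0+1)b+\kappa}{1-\beta}\le\frac{(t+2)b}{1-\beta}.\qedhere
\]
\end{proof}

\textbf{Relaying:} We use the multicast theorem for networks with cycles and delays in the following form.

\begin{lemma}[\cite{km}]\label{code}
Let $e_j$ be positive integers, and let $e=\min_U\sum_{j\in\partial U}e_j$. For some $s$, there is a code over $\mathbb F_{2^s}$ for the attack-free network with the following properties. In each round, the leader accepts $e$ source symbols and agent $j$ broadcasts $e_j$ symbols. A follower's symbols depend only on its receptions in earlier rounds. Every follower recovers each source symbol within a fixed number of rounds.
\end{lemma}

To obtain this broadcast form, join $j$ to an auxiliary vertex by $e_j$ unit edges, and join that vertex to each out-neighbor of $j$ by $e_j$ unit edges. A receiver of all $e_j$ symbols can simulate the auxiliary vertex.

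The absence of forks is used to select the preferred neighbors. Let $X$ be a minimum cut that is not a fork. Any two groups $U,U'$ with $\partial U=\partial U'=X$ intersect, and $\partial(U\cap U')\subseteq X$. Since $R(X)=\Gamma$ and all rates are positive, this inclusion is an equality. Thus there is a least group with boundary $X$. Under Assumption \ref{a4}, each agent belongs to at most one minimum cut, since in case (i) all minimum cuts are singletons. If there is no fork, we can therefore choose $\pi$ so that
\begin{equation}\label{pref}
j\in\partial U\ \text{ and }\ R(\partial U)=\Gamma\quad\Longrightarrow\quad\pi(j)\in U.
\end{equation}
In case (i), call a link $j\to i$ \emph{sure} if $i=\pi(j)$ or $R_j>\Gamma$.

\begin{lemma}\label{layout}
Suppose that Assumption \ref{a4}(i) holds and there is no fork. Then there are integer intervals $[\alpha_j,\zeta_j]\subseteq[\alpha_0,\zeta_0]$, with integer midpoints $m_j$, such that each follower $i$ has
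\begin{itemize}
\item[a)] a sure link $p\to i$ with $\alpha_p+2\le\alpha_i$ and $\zeta_i\le\zeta_p-2$, or
\item[b)] two links $p\to i$ and $q\to i$ with $m_p+2\le\alpha_i$ and $\zeta_i\le m_q-2$.
\end{itemize}
\end{lemma}

\begin{proof}
Form an auxiliary digraph rooted at $0$, with two vertices $j,j^\circ$ for each agent. Its arcs are $j\to j^\circ$ for every agent, $j^\circ\to i$ for every link $j\to i$, and $j\to i$ for every sure link. A vertex \emph{dominates} another if it lies on every path from the root to it.

No $j^\circ$ dominates another vertex. Otherwise, the set $U$ of followers dominated by $j^\circ$ is nonempty and excludes $j$. An agent in $\partial U$ other than $j$ would give a path into $U$ avoiding $j^\circ$. Hence $\partial U=\{j\}$. If $R_j>\Gamma$, all links from $j$ are sure. If $R_j=\Gamma$, then $\pi(j)\in U$ by \eqref{pref}. In both cases an arc from $j$ enters $U$ without passing through $j^\circ$, a contradiction. Thus $j^\circ$ is a leaf of the dominator tree, with parent $j$.

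Write ${\rm dom}(y)$ for the parent of $y$ in this tree. We use two facts from \cite{gt}. First, for each arc $x\to y$, the vertex ${\rm dom}(y)$ equals $x$ or is an ancestor of $x$. Second, the tree has a \emph{low-high} preorder: for every non-root $y$, either ${\rm dom}(y)\to y$ is an arc, or there are arcs $p'\to y$ and $q'\to y$ with $p'<y<q'$ and $q'$ not a descendant of $y$.

Assign intervals from the leaves upward. Give $j^\circ$ a single point. Translate the subtrees of the children of $j$ so that their intervals follow the low-high order with gaps of at least 2. Give $j$ an interval centered at the point of $j^\circ$ that contains all these intervals with margins of at least 2.

If ${\rm dom}(i)\to i$ is an arc, its tail is not a leaf. It is therefore a sure link, and a) holds. Otherwise, take $p',q'$ as above for $y=i$. The vertex $p'$ is not an ancestor of $i$, since the first fact would then give $p'={\rm dom}(i)$. So the intervals of $p',i,q'$ appear in this order with gaps of at least 2. Take the agents $p,q$ with $p'\in\{p,p^\circ\}$ and $q'\in\{q,q^\circ\}$. Their midpoints lie in the intervals of $p'$ and $q'$, which gives b).
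\end{proof}

\section{Accuracy analysis}

We first bound the delay of the stream.

\begin{proposition}\label{delay}
The stream of Lemma \ref{quant} can be delivered
\begin{itemize}
\item[a)] with $r=h+\Gamma\eps$ and delay $O(\kappa)$, under simultaneous attacks;
\item[b)] with $r=h+\Gamma\eps/2$ and delay $O(\kappa/\eps)$, under all attacks;
\item[c)] with $r=h+\Gamma\eps$ and delay $O(\kappa)$, under all attacks, if Assumption \ref{a4} holds and there is no fork.
\end{itemize}
\end{proposition}

\begin{proof}
Note that $h+\Gamma\eps=(1-\beta)\Gamma$, and that a slot lasts $O(b)$ steps because $1-\beta>h/\Gamma$. At the start of each slot, the leader forms a \emph{source block} from its oldest $B$ unsent bits, padding with zeros if necessary. The padding is known to all agents, since $a(\cdot)$ is fixed. If $B\ge rb/(1-\beta)$, each bit waits $O(1)$ slots. It remains to deliver each source block in $O(1)$ slots.

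a) All receivers of a broadcast get the same packets, so plain retransmission gives the conclusion of Lemma \ref{keys} without keys. Apply Lemma \ref{code} with $e_j=R_j$. Take $b=O(\kappa)$ divisible by $s$, and run $b/s$ copies of the code in parallel. Use separate copies in even and odd slots, so that each round arrives before the next one is due. This gives $B=b\Gamma$.

b) Use the first $b_*R_j$ bits of every string as the key, and set them to zero. By Lemma \ref{keys}, all out-neighbors decode within two slots. Run the code of a) in the remaining positions, with $b-b_*$ divisible by $s$. Then $B=(b-b_*)\Gamma$, which suffices if $b\ge2b_*/\eps$. So we may take $b=O(\kappa/\eps)$.

c) \emph{Case (i).} Take $b=2(\Gamma+1)b_*$, $B=b\Gamma$, and the intervals of Lemma \ref{layout}. Name the two halves of source block $t$ as $P_{t-\alpha_0}$ and $Q_{t+\zeta_0}$, where blocks with $t<0$ are zero. In slot $t$, agent $j$ sends
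\begin{equation}\label{pair}
(P_{t-\alpha_j},\,Q_{t+\zeta_j}).
\end{equation}
Thus agent $j$ always pairs $P_l$ with $Q_{l+2m_j}$, and all pairs with $t<0$ are zero. If $R_j>\Gamma$, the agent pads its string with $b(R_j-\Gamma)\ge b_*R_j$ zeros, which serve as every key. Hence sure links deliver \eqref{pair} in two slots. If $R_j=\Gamma$, either half is long enough to be a key.

We show by induction on $t$ that follower $i$ knows its pair \eqref{pair} at the start of slot $t$. In case a) of Lemma \ref{layout}, agent $p$ sent each half at least two slots earlier over a sure link.

In case b), on those of the two links that are not sure, let the key of $i$ be the $Q$-half for $p$ and the $P$-half for $q$. To obtain $P_l$ from $p$, it suffices to know $Q_{l+2m_p}$. To obtain that half from $q$, it suffices to know $P_{l-2(m_q-m_p)}$. Since $m_q>m_p$, this recursion descends to the known zero blocks. Its first two transmissions occur in the slots
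\[
l+\alpha_p\le l+m_p\qquad\text{and}\qquad l+2m_p-\zeta_q<l+m_p,
\]
and the others occur earlier. So $P_l$ is known at the start of slot $l+m_p+2\le l+\alpha_i$. Likewise, the recursion for $Q_l$ starts with the slots
\[
l-\zeta_q\le l-m_q\qquad\text{and}\qquad l-2m_q+\alpha_p<l-m_q.
\]
So $Q_l$ is known at the start of slot $l-m_q+2\le l-\zeta_i$. This completes the induction. Each source block reaches all followers within $\zeta_0-\alpha_0=O(1)$ slots.

\emph{Case (ii).} Apply Lemma \ref{code} with $e_j=(\Gamma+1)R_j$ for $j\in X$, and $e_j=\Gamma R_j$ otherwise. Every boundary other than $X$ has rate at least $\Gamma+1$, so $e=\Gamma(\Gamma+1)$. Take $b=O(\kappa)$ divisible by $s(\Gamma+1)$, with $b\ge(\Gamma+1)^2b_*$. Run $b/(s(\Gamma+1))$ copies in parallel, so that $B=b\Gamma$.

An agent $j\notin X$ has $bR_j/(\Gamma+1)\ge b_*R_j+b_*\Gamma$ spare bits per slot. It uses $b_*R_j$ of them as a zero key, and reserves $b_*\Gamma$ for relaying the keys of $X$. An agent $j\in X$ fills its whole string, whose first $b_*R_j$ bits are the key. This key is known to $\pi(j)$ after two slots. It is also known to the leader, because every symbol of the code is a fixed function of the source blocks.

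Every follower can be reached from the leader or from $\pi(j)$ along a path on which no transmitter belongs to $X$. Otherwise, the unreached followers form a group $U$ with $\partial U\subseteq X$, hence $\partial U=X$, and with $\pi(j)\notin U$. This contradicts \eqref{pref}. For each $j\in X$, relay the key along a fixed forest of such paths, at two slots per hop. The total load on a relay is at most $\sum_{j\in X}b_*R_j=b_*\Gamma$ bits per slot. Every string is then decoded by all its receivers within $2N+2$ slots. Using separate copies of the code in each residue class of slots modulo $2N+2$ completes the proof.
\end{proof}

The next result shows that the long delay in Proposition \ref{delay} b) can be unavoidable. The attacker lets two groups spend their burst allowances in turn. An observer who alternates between the groups suffers every burst, yet can reconstruct the disturbance.

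\begin{theorem}\label{lower}
For every digraph and all rates,
\begin{equation}\label{twocut}
\log\E\ \ge\ \Big(\frac{\kappa-3}{\beta_2-\beta}-\frac{\kappa}{\min\{\beta,1-\beta\}}\Big)\log\lambda_--c,
\end{equation}
where $c$ depends only on $S$ and $\lambda_-$. The bound remains valid if every agent knows the whole attack in advance.
\end{theorem}

\begin{proof}
Take controllers whose worst-case error in \eqref{objective} is less than a finite number $E$, so that $E>1$. Let $U_1,U_2$ attain $\Gamma_2$. Let $d$ be the least integer with $\lambda_-^d\ge c_0E$, where $c_0\ge1$ is fixed below. Put
\[
g=\Big\lceil\frac{\kappa}{\min\{\beta,1-\beta\}}\Big\rceil,\qquad\ell=d+g.
\]

\emph{Step 1: disturbances.} Let $S_u$ be the restriction of $S$ to the real invariant subspace of the eigenvalues outside the closed unit disk. Then $|\det S_u|=2^h$. Identify this subspace with $\mathbb R^\nu$, scaled so that every point of $[-\frac12,\frac12]^\nu$ is an admissible disturbance, and put $\eta=1/(4\nu)$. For large $c_0$, one has $\|S_u^{-\ell}\|\le\eta$ in these coordinates. Define
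\[
\Omega=S_u^{-\ell}\mathbb Z^\nu\cap\Big[-\frac{1-\eta}2,\frac{1-\eta}2\Big]^\nu.
\]
The cells $\omega+S_u^{-\ell}[-\frac12,\frac12]^\nu$, $\omega\in\Omega$, cover the centered cube of side $1-2\eta$. Therefore
\begin{equation}\label{count}
|\Omega|\ge(1-2\eta)^\nu2^{h\ell}\ge2^{h\ell-1}.
\end{equation}
Set all initial states to zero. Let $w(t\ell-1)=\omega_t\in\Omega$ for $t\ge1$, and let $w$ vanish at other steps. Everything sent before step $t\ell$ is then determined by $\omega_1,\dots,\omega_{t-1}$ and the attack.

If two sequences first differ at index $t$, their leader states at step $(t+1)\ell+d$ differ by
\[
S_u^d\big(S_u^\ell(\omega_t-\omega_t')+\omega_{t+1}-\omega_{t+1}'\big).
\]
The first term in parentheses is a nonzero integer vector, and the remaining difference has norm at most $1-\eta$. The two states are thus at distance at least $c\lambda_-^d$ in the original coordinates. Fix $c_0$, depending only on $S$ and $\lambda_-$, so large that this distance exceeds $2E$.

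\emph{Step 2: attack.} Write $U_{(t)}=U_1$ for odd $t$ and $U_{(t)}=U_2$ for even $t$. For $t\ge1$, define
\[
I_t=[t\ell,(t+1)\ell+d),\qquad J_t=[t\ell+d,(t+1)\ell+d),\qquad G_t=[t\ell+d,(t+1)\ell).
\]
The intervals $J_t$ are consecutive and disjoint. The interval $G_t\subset J_t$ has length $g$, and it is exactly the gap between $I_{t-1}$ and $I_{t+1}$.

Put a \emph{regular mark} on step $k$ if $\lfloor(k+1)\beta\rfloor>\lfloor k\beta\rfloor$. The number of regular marks in $K$ consecutive steps differs from $\beta K$ by less than one. So each $G_t$ has at least $\kappa-1$ marked and at least $\kappa-1$ unmarked steps. Put \emph{extra marks} on $\kappa-1$ of the latter. The links entering $U_{(t)}$ from outside fail at all marked steps of $I_t$, and there are no other failures.

Consider a link entering $U_1$ and a window of $K$ steps. If the window meets $p\ge1$ intervals $G_t$ with odd $t$, it contains at least $p-1$ whole intervals $G_t$ with even $t$. Each of the former adds at most $\kappa-1$ extra failures. Each of the latter contains at least $\kappa-1$ regular marks at which this link does not fail. The window therefore has at most $\beta K+1+(\kappa-1)$ failures, and this also holds if $p=0$. The same argument applies to $U_2$. Hence the attack satisfies Assumption \ref{a2}. It is fixed from now on.

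\emph{Step 3: a uniform error bound.} The error at a given step depends on finitely many $\omega_t$. So, for each $k_0$, the sequences whose errors are at most $E$ at all steps $k\ge k_0$ form a closed subset of $\Omega^{\mathbb N}$. These sets cover $\Omega^{\mathbb N}$. By Baire's theorem, there are $t_0$ and a prefix $\omega_1,\dots,\omega_{t_0-1}$ such that every continuation has errors at most $E$ from step $t_0\ell$ on. Fix this prefix.

\emph{Step 4: an alternating observer.} Let $Y_t$ list the packets that $U_{(t)}$ receives from outside during $I_t$. From $\omega_1,\dots,\omega_{t-1}$ and $Y_t$, one can simulate $U_{(t)}$ throughout $I_t$. This yields all packets it sends during $I_t$, and its outputs at step $(t+1)\ell+d$. For $t\ge t_0$, these outputs determine $\omega_t$ by Steps 1 and 3.

Let $Z_t$ list the packets sent at the unmarked steps of $J_t$ by the agents in
\[
\partial(U_1\cup U_2)\cup\partial U_{(t)}.
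\]
We claim that $Y_{t_0},Z_{t_0},\dots,Z_t$ determine $Y_t$ and $\omega_{t_0},\dots,\omega_t$. This holds for $t=t_0$. Suppose it holds for $t-1$. The part of $Y_t$ in $J_t$ is contained in $Z_t$. The rest is received at unmarked steps of $[t\ell,t\ell+d)\subset J_{t-1}$. There, packets from outside $U_1\cup U_2$ are contained in $Z_{t-1}$, and packets from $U_{(t-1)}$ are given by the previous simulation. So $Y_t$, and with it $\omega_t$, is determined.

\emph{Step 5: counting.} Each $J_t$ has at most $(1-\beta)\ell+1-(\kappa-1)$ unmarked steps. Averaged over odd and even $t$, the list $Z_t$ records $\Gamma_2$ bits per unmarked step, while $Y_{t_0}$ has a fixed finite length. Letting $t\to\infty$ in the claim and using \eqref{count}, we obtain
\[
h\ell-1\le\Gamma_2\big((1-\beta)\ell-\kappa+2\big).
\]
Since $h=(1-\beta_2)\Gamma_2$ and $\Gamma_2\ge1$, this gives
\begin{equation}\label{ell}
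d+g\ge\frac{\kappa-3}{\beta_2-\beta}.
\end{equation}
Finally, $c_0E>\lambda_-^{d-1}$ by the choice of $d$. Letting $E$ decrease to $\E$ proves \eqref{twocut}. Only one attack was used, so advance knowledge of it changes nothing.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
There are $c_1,c_2,\eps_0>0$, depending only on the agents, the graph and the rates, such that the following hold for all integers $\kappa\ge4$ and all $0<\eps\le\eps_0$.
\begin{itemize}
\item[a)] On every digraph, $\E_{\rm sim}\le2^{c_2\kappa}\eps^{-n}$ and $\E\le2^{c_2\kappa/\eps}$.
\item[b)] If there is a fork, then $\E\ge2^{c_1\kappa/\eps}$.
\item[c)] If there is no fork and Assumption \ref{a4} holds, then $\E\le2^{c_2\kappa}\eps^{-n}$.
\end{itemize}
In particular, under Assumption \ref{a4} and for fixed $\kappa$, the optimal error is bounded by a polynomial in $1/\eps$ if and only if there is no fork.
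\end{theorem}

\begin{proof}
Parts a) and c) follow from Lemma \ref{quant} and Proposition \ref{delay}. For b), a fork gives $\beta_2-\beta=\eps$ in \eqref{twocut}. One has $\kappa-3\ge\kappa/4$, and $\min\{\beta,1-\beta\}$ is bounded away from zero near $\beta_*$. So the right-hand side of \eqref{twocut} is at least $\kappa\log\lambda_-/(8\eps)$ for small $\eps$, uniformly in $\kappa$.
\end{proof}

\begin{remark}
Theorem \ref{main} gives counterparts, for accuracy, of the two effects in \cite{source} that do not depend on the choice of controller. If $X$ is a fork, raising the rates of agents outside $X$ leaves it a fork. Thus no leader rate compensates for a fork among the followers, and no follower rates compensate for a fork at the leader. On the other hand, suppose that the follower graph is undirected and connected, and that $R_0<R_j$ for all $j\ge1$. Then $\{0\}$ is the only minimum cut and it is not a fork, so the threshold can be approached at polynomial cost.
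\end{remark}

The constants in Theorem \ref{main} are not optimized. For two followers, the next result shows that the term $\kappa/(\beta_2-\beta)$ in \eqref{twocut} is the right one. Its proof is in the Appendix.

\begin{theorem}\label{two}
Let two followers hear the leader and send $R_f$ bits per step to each other, where $R_f=0$ means that they are not linked. Then $\beta_*=1-h/R_0$, $\beta_2=1-h/(R_0+R_f)$, and
\begin{equation}\label{upper}
\log\E\ \le\ \Big(\frac{\kappa+n+2}{\beta_2-\beta}+\frac{3(\kappa+n)}{1-\beta_*}\Big)\log\lambda_++n\log\frac\kappa\eps+c,
\end{equation}
where $c$ depends only on \eqref{system} and $\lambda_+$. If $R_f=0$ and all eigenvalues outside the closed unit disk have modulus $\rho(S)$, then
\[
(\kappa-3)\log\rho(S)\le\liminf_{\eps\to0}\eps\log\E\le\limsup_{\eps\to0}\eps\log\E\le(\kappa+n+2)\log\rho(S).
\]
\end{theorem}

\begin{remark}
In this network the two kinds of communication have different roles. The leader's rate alone sets the threshold $\beta_*$. The inter-follower rate moves the pole $\beta_2$ of both exponents, \eqref{twocut} and \eqref{upper}, beyond $\beta_*$. A single bit per step between the followers changes the growth in $1/\eps$ from exponential to polynomial.
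\end{remark}

\section{Examples}

The figures below are evaluated from the proofs, without simulation.

\textbf{Example 1:} Let $S=2^{1/4}$, and let two unlinked followers $x_i(k+1)=u_i(k)$, $y_i=x_i$, hear a one-bit broadcast of the leader. Then $\beta_*=\beta_2=0.75$. Take $\beta=0.73$ and $\kappa=8$.

Under simultaneous attacks, the leader can bisect the common uncertainty interval at each successful step. Any $K$ steps contain at least $0.27K-8$ successes, so
\[
\E_{\rm sim}\le\sum_{K\ge0}\min\{2^{K/4},\,2^{8-0.02K}\}<1.4\cdot10^4.
\]
For selective attacks, the separation in Step 1 of the proof of Theorem \ref{lower} is $2^{d/4-1}$, and $g=30$. Inequality \eqref{ell} fails for $d=219$. Hence every controller has worst-case error at least $2^{219/4-2}>7\cdot10^{15}$. Each link has the same attack budget in the two cases.

\textbf{Example 2:} Let all rates be equal, and let the follower graph be undirected and connected. Every such network has the threshold $\beta_*=1-h/R_0$. A fork is a follower whose removal cuts off at least two connected components from the leader. So the error is polynomial for a platoon led from one end, and for a ring. It is exponential for a platoon of at least three vehicles in which only one interior vehicle hears the leader.

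\section{Conclusions and future research}

For a disturbed, exponentially unstable leader, link-selective DoS attacks leave the resilience threshold unchanged but can make it exponentially costly to approach. This happens at every fork, whatever the agents know about the attack. With shared acknowledgments and Assumption \ref{a4}, forks are the only cause.

Fork-free networks that violate Assumption \ref{a4} are not classified here; for them we have only the bounds of Theorem \ref{lower} and Theorem \ref{main} a). It also remains open whether the polynomial bounds survive when acknowledgments are seen by the transmitter alone, and what the exact exponent is when the unstable eigenvalues have different moduli.

\section*{Appendix--Proof of Theorem \ref{two}}

Definition \eqref{cuts} gives $\Gamma=R_0$ and $\Gamma_2=R_0+R_f$. Use Lemma \ref{quant} with
\[
r=h+\frac{R_0\eps}{\kappa+n+2}\le(1-\beta)R_0,
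\]
and put $\delta=(1-\beta)R_f$. Let $\mathcal P_\mu$ be the space of parities of the first $\mu$ bits of the stream. Let $\W_i$ be the span of the parities that follower $i$ has received from the leader. Each follower keeps a queue of parities for the other, which it sends in order with retransmissions. Let $\V_i$ be the span of $\W_i$ and all parities queued for $i$ so far. We maintain the invariant
\[
\V_1,\V_2\subseteq\W_1+\W_2=\mathcal P_\mu\qquad\text{for some }\mu.
\]

At step $k$, the leader fills its packet with the bits $\mu+1,\dots,a(k)$, as far as they fit. It fills any remaining positions one at a time with parities in $\mathcal P_{a(k)}$. For both $i=1,2$, each parity is chosen outside the span of $\V_i$ and the earlier entries of the packet, whenever that span is proper. This is possible since at most two proper subspaces are excluded. The invariant is preserved, and reception either raises $\dim\V_i$ by $R_0$ or makes $\V_i=\mathcal P_{a(k)}$.

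After step $k$, follower $j\ne i$ queues parities from $\W_j$ that are independent modulo $\V_i$. It queues as many as possible, up to $\lfloor(k+1)\delta\rfloor-\lfloor k\delta\rfloor$. If it queues fewer than this number, then $\V_i=\mathcal P_\mu$. With a fixed tie-breaking rule, all choices depend only on the acknowledgments of the leader's broadcast, so all three agents can compute them.

Let $q(k)=a(k)-\dim\V_i$ at the end of step $k$, with $q(-1)=0$. Let $k_0\le k$ be the last step with $q=0$, and let $k_1\in[k_0,k]$ be the last step ending with $\V_i=\mathcal P_\mu$. Every leader packet received in $(k_0,k]$ adds $R_0$ dimensions, and the queueing allowance is fully used in $(k_1,k]$. Therefore
\begin{align*}
0\le q(k)&\le r(k-k_0)+n-R_0\big((1-\beta)(k-k_0)-\kappa\big)-\delta(k-k_1)+1\\
&\le\kappa R_0+n+1-\big((1-\beta)\Gamma_2-r\big)(k-k_1).
\end{align*}
Since $R_0\eps\le(1-\beta)\Gamma_2-h=\Gamma_2(\beta_2-\beta)$, the choice of $r$ gives
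\[
k-k_1\le\frac{\kappa+n+2}{\beta_2-\beta},\qquad q(k)\le\kappa R_0+n+1\qquad\text{for all }k.
\]

At step $k_1$, the space $\V_i$ contains all bits produced so far except the last $q(k_1)$. Since $r>h=(1-\beta_*)R_0$, these were produced within the last $\lceil(\kappa+2n+1)/(1-\beta_*)\rceil$ steps. If $R_f>0$, the queue gains at most $\delta K+1$ bits in $K$ steps, and its link can carry at least $\delta K-\kappa R_f$ bits in that time. So a queued parity arrives within $\lceil(\kappa+1)/(1-\beta)\rceil+1$ steps. Adding the three contributions and using $\kappa+n\ge5$, the stream has delay at most
\[
\frac{\kappa+n+2}{\beta_2-\beta}+\frac{3(\kappa+n)}{1-\beta_*}.
\]
Lemma \ref{quant} now gives \eqref{upper}. If $R_f=0$, then $\beta_2-\beta=\eps$. Multiplying \eqref{twocut} and \eqref{upper} by $\eps$, and letting first $\eps\to0$ and then $\lambda_\pm\to\rho(S)$, proves the last assertion. \qed

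\end{document}
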